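# Linear Stability of Physics-Informed Random Projection Neural Networks under Changes of Units and Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the stability of physics-informed random projection neural networks (PI-RPNNs) on a linear system of ODEs depends on the coordinates in which the system is written. We first prove that, when one unknown is scaled up and another that drives it is scaled down, the scheme follows the zero dynamics between them instead of the dynamics of the system. We deduce that every system whose minimal polynomial has degree at least three becomes numerically unstable in suitable coordinates, whatever its spectrum and the step size $h$. For flat features, this degree is sharp. We then construct stable systems on which the scheme is unstable in every choice of units. Finally, we show that the critical condition number of the change of coordinates has exact order $h^{-1/2}$ with ridge regularization, and $h^{-1}$ in the unregularized flat limit. A $3\times3$ system and a discretized diffusion equation illustrate the results.

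## 1 Introduction

Neural networks have been trained to satisfy differential equations since the 1990s [8], an idea now best known through physics-informed neural networks (PINNs) [10]. Random projection networks draw their hidden parameters at random and train only the output layer. Applied interval by interval, they give time integrators that compete with established stiff solvers [3]. Their linear stability analysis was initiated by Fabiani, Bollt, Siettos and Yannacopoulos [2]. These authors proved that, in the limit of flat Gaussian features, PI-RPNNs are asymptotically stable on $u'=\lambda u$ for all $\lambda h<0$. They treated systems by passing to diagonal or Jordan form.

For Runge–Kutta methods this passage is harmless, because they commute with linear changes of variables (see [9]). Non-normality may cause transient growth [5], but it does not move the eigenvalues of the step matrix. A PI-RPNN, however, minimizes a Euclidean norm that adds up contributions of different unknowns. *Can it be made unstable merely by changing the units, or the coordinates, of a stable system? If so, what takes the place of the eigenvalues?*

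Some related phenomena are known. The training of PINNs is sensitive to loss weights and to nondimensionalization [1, 11]. Faleichik [4] observed that the scalar test equation does not determine the stability of a different, nonlinear family of minimal residual methods. Two older ideas guide our argument. In cheap optimal control, closed-loop poles are attracted to the zeros of the plant or to their mirror images [7]. Also, matrix pencils close to a singular pencil can have arbitrary eigenvalues [12]. We have not found the question above, or these connections, in the literature on physics-informed integrators.

Here we show that the eigenvalues are replaced by transmission zeros, and we determine which systems can be destabilized and how much distortion this takes. The loss is minimized exactly throughout, so the instability is not a failure of training. In particular, the stability statement for non-diagonalizable matrices with negative eigenvalues in [2, Theorem 3.3], argued there in Jordan coordinates, does not hold when the network is trained in the given coordinates. For
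$$
u'=\begin{pmatrix}-1&-20&100\\0&-1&10\\0&0&-1\end{pmatrix}u, \tag{1}
$$
the limiting scheme of [2] with three collocation points is unstable for every $h\in[0.1,1]$.

Section 2 puts the usual variants of PI-RPNNs in a common variational form. Section 3 contains the four main theorems, and Section 4 works out two examples.

## 2 PI-RPNNs as one-step schemes for systems of ODEs

Consider $u'=Au$ with $A\in\mathbb R^{d\times d}$. A *change of coordinates* replaces $A$ by $TAT^{-1}$. It is a *change of units* if $T$ is positive diagonal. We call $A$ Hurwitz if its eigenvalues have negative real parts. We write $\chi_A(\lambda)=\det(\lambda I-A)$, $\kappa(T)=\|T\|_2\|T^{-1}\|_2$, and $r(\cdot)$ for the spectral radius.

Rescale a step of length $h$ to $s\in[0,1]$ and set $Z=hA$. Starting from $x\in\mathbb R^d$, the network of [2] is
$$
\hat u(s)=x+\sum_{j=1}^N w_jg_j(s),\qquad g_j(s)=s\,e^{-\epsilon\theta_j(s-j/N)^2},\qquad w_j\in\mathbb R^d .
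$$
The $\theta_j$ are i.i.d. uniform on $[0,1]$, and $\epsilon=\alpha_Uh^2$, where $\alpha_U$ bounds the unscaled shape parameters. With collocation points $\zeta_i=i/M$, the weights minimize
$$
\sum_{i=1}^M|\hat u'(\zeta_i)-Z\hat u(\zeta_i)|^2+\delta\sum_{j=1}^N|w_j|^2. \tag{2}
$$
This is the loss of [2] multiplied by $2h^2$, with a factor $h$ absorbed in the weights. The step matrix is defined by $S(Z)x=\hat u(1)$. Unless stated otherwise, the features are drawn once and kept fixed. The scheme is stable if $r(S(Z))<1$ and unstable if $r(S(Z))>1$.

We consider three variants:

- the **ridge scheme**, with $\delta>0$ and arbitrary $M,N\ge1$, $\epsilon\ge0$;
- the **pseudoinverse scheme**, used in the experiments of [2], which takes the minimum-norm minimizer for $\delta=0$, with $N=3M$ and $\epsilon>0$;
- the **flat scheme**, analysed in [2], obtained for $M\ge2$ by letting $\epsilon\to0$ and then $\delta\to0$.

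At $\epsilon=0$ all features equal $s$. Put
$$
\rho=\frac{\delta}{MN},\quad \mu_1=\frac1M\sum_i\zeta_i=\frac{M+1}{2M},\quad \mu_2=\frac1M\sum_i\zeta_i^2,\quad \sigma^2=\mu_2-\mu_1^2=\frac{1-M^{-2}}{12}.
$$
The normal equations then give the step matrix
$$
S_\rho(Z)=I+H^{-1}(I-\mu_1Z^T)Z,\qquad H=(I-\mu_1Z)^T(I-\mu_1Z)+\sigma^2Z^TZ+\rho I. \tag{3}
$$
The flat scheme is $S_0$.

For a subspace $E\subset\mathbb R^M$, let $E^d$ denote the $M\times d$ matrices with columns in $E$. For a nonnegative quadratic form $q$ on $E\times\mathbb R^M$, put $\mathcal Q(V,F)=\sum_{k=1}^d q(Ve_k,Fe_k)$. We call a scheme **coercive** if there are $E$ and $q$, independent of $d$ and $Z$, such that $q$ is positive definite on $E\times E$ and
$$
S(Z)x=x+V^Te_M,\qquad V=\arg\min_{V\in E^d}\mathcal Q\big(V,(\mathbf 1x^T+V)Z^T\big). \tag{4}
$$
The rows of $V$ are the increments $\hat u(\zeta_i)-x$. The form $\mathcal Q$ is a sum over columns and is unchanged when both arguments are multiplied on the right by the same orthogonal matrix. Hence, for orthogonal $Q$,
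$$
S(QZQ^T)=QS(Z)Q^T,\qquad S(Z_1\oplus Z_2)=S(Z_1)\oplus S(Z_2). \tag{5}
$$

**Proposition 2.1.** *Almost surely, each of the three schemes is coercive and satisfies $S(z_0)>1$ for some real $z_0$.*

*Proof.* Let $G_0=(g_j(\zeta_i))$ and $G_1=(g_j'(\zeta_i))$, both of size $M\times N$.

For the ridge scheme, take $E=\operatorname{ran}G_0$ and
$$q(v,f)=\min\{|G_1w-f|^2+\delta|w|^2: G_0w=v\}.$$
This vanishes only at $(0,0)$.

For the flat scheme, take $E=\mathbb R\zeta$, where $\zeta=(\zeta_i)$, and $q(a\zeta,f)=|a\mathbf 1-f|^2$. This is definite on $E\times E$ because $\mathbf 1$ and $\zeta$ are independent.

For the pseudoinverse scheme, put $\gamma_{ij}=\zeta_i-j/N$, so that
$$
g_j(\zeta_i)=\zeta_ie^{-\epsilon\theta_j\gamma_{ij}^2},\qquad g_j'(\zeta_i)=(1-2\epsilon\theta_j\zeta_i\gamma_{ij})e^{-\epsilon\theta_j\gamma_{ij}^2}.
$$
If $3\nmid j$, the numbers $\gamma_{1j}^2,\dots,\gamma_{Mj}^2$ are distinct and nonzero. These $2M$ analytic functions of $\theta_j$ are then linearly independent. So the $j$th column of the stacked matrix $\binom{G_0}{G_1}$ avoids any given proper subspace almost surely. There are $2M$ such columns, drawn independently, so the matrix has rank $2M$ almost surely. The residual can therefore be made zero, and (4) holds with $E=\mathbb R^M$ and the definite form
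$$q(v,f)=\min\{|w|^2:G_0w=v,\ G_1w=f\}.$$

Since $S(0)=1$, it remains to show that $S'(0)\ne0$ in the scalar case. For the flat scheme $S'(0)=1$. For the ridge scheme,
$$S'(0)=e_M^TG_0(G_1^TG_1+\delta I)^{-1}G_1^T\mathbf 1$$
is analytic in $\theta\in\mathbb R^N$ and equals $1/(1+\rho)$ at $\theta=0$. For the pseudoinverse scheme,
$$S'(0)=e_M^TG_0G_1^T(G_1G_1^T)^{-1}\mathbf 1$$
is a quotient of analytic functions on $\mathbb R^N$. As all $\theta_j\to\infty$, column $3i$ of $G_0$ tends to $\zeta_ie_i$, column $3i$ of $G_1$ tends to $e_i$, and the other columns tend to zero. Thus $S'(0)\to1$. In both cases $S'(0)$ is not identically zero, so it is nonzero almost surely. ∎

**Remark 1.** If $N=M$, $\delta=0$ and the collocation equations are uniquely solvable, no norm enters, and the scheme commutes with all changes of coordinates. The effects below come from regularizing the collocation system or making it rectangular.

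## 3 Linear stability analysis under changes of coordinates

### 3.1 The case of a change of units

Let $d\ge3$ and separate the first and last unknowns:
$$
A=\begin{pmatrix}a_{11}&c^T&a\\ *&A_0&b\\ *&*&*\end{pmatrix},\qquad a\ne0,\qquad A^\#:=A_0-\frac{bc^T}{a}\in\mathbb R^{(d-2)\times(d-2)} .
$$
Suppose that we discard the last equation and choose $u_d$ so as to keep $u_1=0$. The remaining unknowns then obey $y'=A^\#y$. In control theory these are the *zero dynamics* from $u_d$ to $u_1$ [6]. Cramer's rule and the Schur determinant formula give
$$
e_1^T(\lambda I-A)^{-1}e_d=\frac{a\,\chi_{A^\#}(\lambda)}{\chi_A(\lambda)}. \tag{6}
$$
Set $D_{\tau_1,\tau_2}=\operatorname{diag}(\tau_1,I_{d-2},1/\tau_2)$ and $D_\tau=D_{\tau,\tau}$.

**Theorem 3.1.** *Fix a coercive scheme and $h>0$, and let $D=D_{\tau_1,\tau_2}$. There are invertible matrices $X$, leaving the first $d-1$ coordinates unchanged, such that as $\tau_1,\tau_2\to\infty$,*
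$$
X^{-1}S(hDAD^{-1})X=\begin{pmatrix}1&0&\alpha\\0&S(hA^\#)&0\\0&0&\beta\end{pmatrix}+O\Big(\frac1{\tau_1}+\frac1{\tau_2}\Big).
$$
*The numbers $\alpha,\beta$ depend only on the scheme. The estimate is locally uniform in $A$ on the set $a\ne0$.*

*Proof.* We first extend the step matrix from matrices to pencils. Let $X,Y\in\mathbb R^{d\times d}$ satisfy $\ker X\cap\ker Y=\{0\}$. For $p\in\mathbb R^d$, minimize
$$
\mathcal Q\big(\Delta X^T,(\mathbf 1p^T+\Delta)Y^T\big)\quad\text{over }\Delta\in E^d. \tag{7}
$$
The quadratic part is $\mathcal Q(\Delta X^T,\Delta Y^T)$, and both of its arguments lie in $E^d$. By coercivity it vanishes only if $X\Delta^T=Y\Delta^T=0$, that is, only if $\Delta=0$. So the minimizer is unique, linear in $p$, and smooth in $(X,Y)$.

Define $\Sigma(X,Y)p=p+\Delta^Te_M$. If $X$ is invertible and $Y=ZX$, the substitution $x=Xp$, $V=\Delta X^T$ turns (7) into (4). Hence
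$$X^{-1}S(Z)X=\Sigma(X,ZX).$$

Now take
$$
Z=hDAD^{-1}=h\begin{pmatrix}a_{11}&\tau_1c^T&\tau_1\tau_2a\\ */\tau_1&A_0&\tau_2b\\ */(\tau_1\tau_2)&*/\tau_2&*\end{pmatrix},\qquad
X=\begin{pmatrix}1&0&0\\0&I&0\\-\frac{a_{11}}{\tau_1\tau_2a}&-\frac{c^T}{\tau_2a}&\frac1{h\tau_1\tau_2a}\end{pmatrix}.
$$
Multiplying out shows that $(X,ZX)=(X_\infty,Y_\infty)+O(1/\tau_1+1/\tau_2)$, where
$$
X_\infty=\begin{pmatrix}1&0&0\\0&I&0\\0&0&0\end{pmatrix},\qquad Y_\infty=\begin{pmatrix}0&0&1\\0&hA^\#&0\\0&0&0\end{pmatrix}.
$$
These matrices have no common null vector, so $\Sigma$ is smooth near $(X_\infty,Y_\infty)$.

At this pair, the last column contributes nothing to (7). The middle columns give problem (4) for $hA^\#$. The first column gives $q(\Delta e_1,\,p_d\mathbf 1+\Delta e_d)$, whose minimizer $(\Delta e_1,\Delta e_d)$ is proportional to $p_d$. Thus $\Sigma(X_\infty,Y_\infty)$ has the stated form. All bounds are locally uniform in $A$. ∎

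**Remark 2.** After the rescaling, the first unknown dominates the loss and the last costs almost nothing. The training therefore uses $u_d$ as a control for $u_1$. In the pseudoinverse scheme, this happens even though the residual is exactly zero at every collocation point.

### 3.2 The case of a general change of coordinates

Let $m$ be the degree of the minimal polynomial of $A$. We need the following form of zero placement for single-input systems.

**Proposition 3.1.** *Let $m\ge3$, and let $C\in\mathbb R^{(m-2)\times(m-2)}$ have distinct eigenvalues. Then $A$ is similar to a real matrix $B$ with $B_{1d}=1$ and $B^\#=C\oplus A_2$, for some possibly empty block $A_2$.*

*Proof.* By the rational canonical form, $A$ is similar to $A_1\oplus A_2$, where $A_1$ is $m\times m$ and has a cyclic vector $v$. Since
$$y^T(\lambda I-A_1)^{-1}v=\sum_{j\ge0}\lambda^{-j-1}y^TA_1^jv,$$
the linear map $y\mapsto y^T\operatorname{adj}(\lambda I-A_1)v$ is injective. It is therefore onto the real polynomials of degree less than $m$. Choose $y$ with image $\chi_C$. The series then gives $y^Tv=0$ and $y^TA_1v=1$.

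Choose a basis whose last vector is $v$ and whose first coordinate functional is $y^T$. In this basis $(A_1)_{1m}=1$, and (6) gives $\chi_{A_1^\#}=\chi_C$. As the roots are distinct, a change of the middle coordinates makes $A_1^\#=C$. Finally, insert the coordinates of $A_2$ among the middle ones. ∎

**Theorem 3.2.**

1. *Let $m\ge3$ and let $C$ be as above. There are matrices $B_\tau$ similar to $A$ such that, for every coercive scheme and every $h>0$, each eigenvalue of $S(hC)$ is a limit of eigenvalues of $S(hB_\tau)$ as $\tau\to\infty$. In particular, almost surely, for every $h>0$ each of the three schemes is unstable on some matrix similar to $A$.*
2. *Let $m\le2$, let $A$ be Hurwitz and let $M\ge2$. Then $r(S_\rho(hA))<1$ for all $h>0$ and $\rho\ge0$.*

*Hence, for Hurwitz $A$ and any $h>0$, the flat scheme is stable in all coordinates if and only if $m\le2$.*

*Proof.* For part 1, take $B$ from Proposition 3.1, put $B_\tau=D_\tau BD_\tau^{-1}$, and apply Theorem 3.1 and (5). For instability, choose $C$ diagonal with $z_0/h$ among its entries, where $z_0$ is given by Proposition 2.1.

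We prove part 2 in three steps.

*Scalars.* For complex $z$ with $\operatorname{Re}z<0$, read $Z^T$ as $\bar z$ in (3). Then
$$
S_\rho(z)=(1-\vartheta)+\vartheta\,\frac{1+(1-\mu_1)z}{1-\mu_1z},\qquad \vartheta=\frac{|1-\mu_1z|^2}{|1-\mu_1z|^2+\sigma^2|z|^2+\rho}\in(0,1].
$$
Moreover,
$$|1+(1-\mu_1)z|^2-|1-\mu_1z|^2=2\operatorname{Re}z+(1-2\mu_1)|z|^2<0.$$
Hence $|S_\rho(z)|<1$. By unitary diagonalization of (3), $r(S_\rho(Z))<1$ for every normal Hurwitz $Z$.

*Dimension two.* In any dimension, the eigenvalues of $S_\rho(Z)$ are the numbers $1+\nu$ with $\det K_Z(\nu)=0$, where
$$
K_Z(\nu)=\nu H-(I-\mu_1Z^T)Z=k_0I-k_1Z-k_2Z^T+k_3Z^TZ,
$$
$$
k_0=(1+\rho)\nu,\quad k_1=1+\mu_1\nu,\quad k_2=\mu_1\nu,\quad k_3=\mu_1+\mu_2\nu.
$$
The leading coefficient of $\det K_Z$ is $\det H>0$. We have the identity
$$
k_3K_Z=(k_3Z-k_1I)^T(k_3Z-k_2I)+\omega I,\qquad \omega=k_0k_3-k_1k_2=\rho\mu_1\nu+(\sigma^2+\rho\mu_2)\nu^2. \tag{8}
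$$
Let $d=2$, and apply $\det(F+\omega I)=\det F+\omega\operatorname{tr}F+\omega^2$ to (8). This shows that $\det K_Z-\omega\|Z\|_F^2$ depends on $Z$ only through its trace and determinant. If $Z_0$ is a real normal matrix with the same eigenvalues as $Z$, we obtain
$$
\det K_Z=\det K_{Z_0}+\big(\|Z\|_F^2-\|Z_0\|_F^2\big)\,\omega. \tag{9}
$$
The factor in parentheses is nonnegative by Schur's inequality.

Regard these quadratics as polynomials in $\xi=1+\nu$. The roots of $\det K_{Z_0}$ lie in the open unit disc by the first step. The roots of $\omega$ are $1$ and $1-\rho\mu_1/(\sigma^2+\rho\mu_2)$. They lie in the closed disc, because $\mu_1/\mu_2=3M/(2M+1)<2$.

The real monic quadratics with both roots in the closed disc form a triangle in coefficient space. Its interior consists of those with both roots in the open disc. After normalization, (9) is a convex combination of an interior point, with positive weight, and a point of the triangle. It is therefore interior, and $r(S_\rho(Z))<1$.

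*Any dimension.* We use a classical reduction of quadratic matrices. Since $m\le2$, we can write $Z=\gamma I+J$ with $J^2=\gamma'I$ and $\gamma,\gamma'$ real. Split $J=J_s+J_a$ into symmetric and antisymmetric parts. Then
$$J_sJ_a=-J_aJ_s,\qquad J_a^2=\gamma'I-J_s^2.$$
If $v$ is an eigenvector of $J_s$, the space $\operatorname{span}(v,J_av)$ is invariant under both $J_s$ and $J_a$. So is its orthogonal complement. By induction, $Z$ is orthogonally similar to a direct sum of blocks of size at most two, and (5) concludes the proof. ∎

**Remark 3.** Stability and instability of $S_\rho(Z)$ persist for nearly flat features redrawn at each step. If $r(S_\rho)<1$, then $S_\rho$ is a strict contraction in some norm. If $r(S_\rho)>1$, choose $\gamma\in(1,r(S_\rho))$ that is not the modulus of an eigenvalue. Stein's equation, solved on the spectral subspaces inside and outside the circle of radius $\gamma$, gives a symmetric $P$ with a positive eigenvalue and $S_\rho^TPS_\rho-\gamma^2P\succ0$. Both conditions are open, and $S(Z)\to S_\rho(Z)$ uniformly in $\theta\in[0,1]^N$ as $\epsilon\to0$. So, for fixed $Z$ and small $\epsilon$ (taking $\delta$ small first if $\rho=0$), the decay or the growth occurs for every sequence of draws.

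### 3.3 Systems that are unstable in all units

One might hope to remove the instability by a good nondimensionalization. For the flat scheme, this is the same as giving each equation its own weight in the loss. The next theorem shows that it cannot always succeed.

**Theorem 3.3.** *Let $d=m=3$ and $h>0$. Consider a coercive scheme with $S(z_0)>1$ for some real $z_0$. There is a matrix $B$ similar to $A$ such that*
$$
\inf\big\{r\big(S(hDBD^{-1})\big):\ D\text{ positive diagonal}\big\}>1 .
$$

*Proof.* By Proposition 3.1, we may assume $A_{13}=1$ and $A^\#=z_0/h$. Let $U$ be the Vandermonde matrix with rows $(1,i,i^2)$, $i=1,2,3$, and put
$$B=(UD_\tau)A(UD_\tau)^{-1}.$$
All constants below are independent of $D$ and of $\tau\ge1$.

Given $D$, choose a permutation matrix $\Pi$ such that $\bar D=\Pi D\Pi^T$ has nonincreasing diagonal. The leading principal minors of $\Pi U$ are nonzero Vandermonde determinants. So $\Pi U=LR$, with $L$ unit lower triangular and $R$ invertible upper triangular. Only six pairs $(L,R)$ occur.

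The matrix $\bar DL\bar D^{-1}$ is unit lower triangular with bounded entries. In its QR factorization $QR_1$, both $R_1$ and $R_1^{-1}$ are therefore bounded. With $\hat D=\bar DD_\tau$, we have
$$
DUD_\tau=\Pi^TQR_1\bar DRD_\tau=\Pi^TQ\,\hat D\,(\hat D^{-1}R_1\hat D)(D_\tau^{-1}RD_\tau).
$$
Consecutive diagonal entries of $\hat D$ and of $D_\tau$ decrease by a factor of at least $\tau$. Hence the last two factors equal the diagonal parts of $R_1$ and $R$, up to $O(1/\tau)$. Absorbing signs into the orthogonal factor gives
$$
DUD_\tau=\gamma\,Q'D_{\tau_1,\tau_2}J,
$$
where $\gamma>0$, $Q'$ is orthogonal, $\tau_1,\tau_2\ge\mathrm{const}\cdot\tau$, and $J=I+O(1/\tau)$.

Thus $DBD^{-1}$ is orthogonally similar to $D_{\tau_1,\tau_2}(JAJ^{-1})D_{\tau_1,\tau_2}^{-1}$. By (5) and the local uniformity in Theorem 3.1, $S(hDBD^{-1})$ has an eigenvalue that tends to $S(z_0)$ as $\tau\to\infty$, uniformly in $D$. Any sufficiently large $\tau$ gives the result. ∎

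### 3.4 The critical condition number

We now determine how much distortion is needed at small step sizes. We treat two cases, labelled by an exponent $k$:

- $k=1$: the ridge scheme, with $\delta,M,N$ fixed and $\epsilon\to0$ as $h\to0$ (for instance, $\alpha_U$ fixed). An arbitrary $\theta\in[0,1]^N$ may be used at each step.
- $k=2$: the flat scheme.

**Theorem 3.4.** *Let $A$ be Hurwitz with $m\ge3$. In each case there are $h_0,\gamma_-,\gamma_+>0$ such that, for $0<h\le h_0$:*

1. *If $h^k\kappa(T)^2\le\gamma_-$, every numerical solution of $u'=TAT^{-1}u$ decays exponentially.*
2. *There is a $T$ with $h^k\kappa(T)^2\le\gamma_+$ for which some numerical solution grows exponentially.*

*Proof.* Put $Z=hTAT^{-1}$ and
$$
\Gamma=h^k(T^TT)^{-1}A^T(T^TT),\qquad \eta_1=\frac{\rho\mu_1}{1+\rho},\qquad \eta_2=\sigma^2.
$$
Note that $\|\Gamma\|\le h^k\kappa(T)^2\|A\|$. Write $T^{-1}S(Z)T=I+h'\tilde A$, where $h'=h/(1+\rho)$ and $\rho=0$ if $k=2$. We claim that, as $h\to0$ with $h^k\kappa(T)^2$ bounded,
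$$
\tilde A=(I-\eta_1\Gamma)A+o(1)\quad(k=1),\qquad \tilde A=\big(I+\eta_2\Gamma A+o(1)\big)^{-1}A\quad(k=2), \tag{10}
$$
uniformly in $T$ and $\theta$.

For $k=1$, let $\Psi=G_1\otimes I-G_0\otimes Z$. Minimizing (2) gives $S(Z)=I+\Phi(Z)Z$, where
$$
\Phi(Z)=(e_M^TG_0\otimes I)(\Psi^T\Psi+\delta I)^{-1}\Psi^T(\mathbf 1\otimes I).
$$
Here $\|Z\|=O(h^{1/2})$. A Neumann expansion yields, uniformly in $\theta$,
$$\Phi(Z)=c_0I+c_1Z+c_2Z^T+O(\|Z\|^2),$$
with scalars $c_i$ that depend continuously on $(G_0,G_1)$. At $\epsilon=0$, formula (3) gives $c_0=1/(1+\rho)$ and $c_2=-\eta_1/(1+\rho)$. Conjugation by $T$ turns $Z$ into $hA$ and $Z^T$ into $\Gamma$. It turns the remainder into $O(h^2\kappa(T)^3)=O(h^{1/2})$. This proves the first formula in (10).

For $k=2$, factor $I-\mu_1Z^T$ out of $H$ in (3) and conjugate by $T$. This gives exactly
$$
\tilde A=\Big[I-\mu_1hA+\sigma^2h^2(T^TT)^{-1}(I-\mu_1hA^T)^{-1}A^T(T^TT)A\Big]^{-1}A,
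$$
which proves the second formula.

For part 1, let $P\succ0$ solve $A^TP+PA=-I$. If $\gamma_-$ and $h_0$ are small, (10) shows that $\tilde A$ is bounded and $\tilde A^TP+P\tilde A\preceq-\frac12I$. Each step $I+h'\tilde A$ then multiplies $x^TPx$ by at most $1-\mathrm{const}\cdot h$.

For part 2, a fixed preliminary similarity changes $\kappa(T)$ by at most a constant factor. By Proposition 3.1, we may thus assume $A_{1d}=1$ and $\chi_{A^\#}(1)=0$. Fix $g>0$ and take $T=D_\tau$ with $\eta_kh^k\tau^4=g$. For small $h$ we have $\kappa(T)=\tau^2$, so $h^k\kappa(T)^2=g/\eta_k$.

The $(d,1)$ entry of $\eta_k\Gamma$ equals $g$, and the other entries are $O(\tau^{-2})$. By (10), $\tilde A$ converges to
$$
A_g=(I-ge_de_1^T)A\quad(k=1),\qquad A_g=(I+ge_de_1^TA)^{-1}A\quad(k=2).
$$
The inverted matrix has determinant $1+g$. From (6),
$$e_1^TA(\lambda I-A)^{-1}e_d=\lambda\chi_{A^\#}(\lambda)/\chi_A(\lambda).$$
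The determinant formula for rank-one updates now shows that $\chi_{A_g}$ is proportional to
$$
\chi_A(\lambda)+g\lambda^k\chi_{A^\#}(\lambda). \tag{11}
$$
By Rouché's theorem, we can fix $g$ so large that (11) has a root with real part greater than $1/2$.

Choose $\lambda_0\in(0,1/2)$ such that $A_g-\lambda_0I$ has no eigenvalue on the imaginary axis. Lyapunov's theorem, applied on its stable and unstable subspaces, gives a symmetric $P$ with a positive eigenvalue and
$$A_g^TP+PA_g-2\lambda_0P\succ0.$$
For small $h$, every step therefore satisfies
$$
(I+h'\tilde A)^TP(I+h'\tilde A)\succeq(1+2\lambda_0h')P .
$$
Any initial vector with $x^TPx>0$ grows exponentially. ∎

## 4 Numerical examples

All values in this section are evaluated from closed formulas.

### 4.1 Example 1: A non-normal system with a single Jordan block

Let
$$
A=\begin{pmatrix}-1&-2&1\\0&-1&1\\0&0&-1\end{pmatrix}.
$$
Its only eigenvalue is $-1$, but $A^\#=+1$. The matrix in (1) is $D_{10}AD_{10}^{-1}$.

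For $Z=hD_\tau AD_\tau^{-1}$, expanding the determinant in (8) gives
$$
\det K_Z=K_{-h}^3+\omega h^2\big(5\tau^2K_{-h}+\tau^4K_h\big), \tag{12}
$$
where $K_z=k_0-(k_1+k_2)z+k_3z^2$. Take the flat scheme with $M=3$, so that $\mu_1=2/3$, $\mu_2=14/27$ and $\omega=2\nu^2/27$. For $h=1$, (12) is proportional to
$$
(45+77\nu)^3+54\nu^2\big[5\tau^2(45+77\nu)+\tau^4(5\nu-9)\big].
$$
The spectral radius of the exact flow is $e^{-1}\approx0.37$ in all units. That of the scheme is as follows.

| $\tau$ | $1$ | $10$ | $\to\infty$ |
|---|---|---|---|
| $r(S_0)$ | $0.45$ | $1.35$ | $2.8=S_0(hA^\#)$ |

To prove the claim made for (1), let $\tau=10$. The coefficient of $\nu^2$ in (12) is $h^3f(h)$, where
$$
f(h)=3\Big(1+\frac{2h}3\Big)\Big(\frac1h+\frac43+\frac{14h}{27}\Big)^2-\frac2{27}(9500-7000h).
$$
This is an affine function plus a positive combination of integer powers of $h$, so it is convex for $h>0$. Since $f(0.1)<-237$ and $f(1)<-144$, it is negative on $[0.1,1]$. The roots $\nu$ then have positive sum. Hence $\operatorname{tr}S_0>3$ and $r(S_0)>1$. By Remark 3, at each such $h$ the growth persists for every sequence of draws when $\delta$, and then $\epsilon$, are small enough.

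For this example the small-step thresholds are explicit. By the Routh–Hurwitz criterion, (11) is Hurwitz exactly for $g<2\sqrt2$ when $k=1$, and for $g<2$ when $k=2$. As $h\to0$, the flat scheme with $M=3$ thus loses stability at $h\tau^2=\sqrt{27}$.

### 4.2 Example 2: A linear diffusion problem

A symmetric system can also be destabilized by a change of units. Let $\Lambda=\operatorname{tridiag}(-1,2,-1)$ have size $d\ge3$. Up to a positive factor, the standard fourth-order difference approximation of $u_{xx}$ with Dirichlet conditions is $A=-(\Lambda+\Lambda^2/12)$.

The matrix $-A^{-1}=12\Lambda^{-1}(\Lambda+12I)^{-1}$ has positive entries, while $A_{13}=-1/12$. So $e_1^T(\lambda I-A)^{-1}e_3$ is positive at $\lambda=0$ and negative for large $\lambda$. Relabel $u_3$ as the last unknown. By (6), $A^\#$ then has a positive eigenvalue.

Since $S_0(hA^\#)=I+hA^\#+O(h^2)$, we have $r(S_0(hA^\#))>1$ for small $h$. By Theorem 3.1, for every such $h$ the flat scheme is made unstable by rescaling two grid values.

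## 5 Conclusions

We have shown that the linear stability of a PI-RPNN is not determined by the spectrum of the system, or even by its Jordan form. Under strong rescaling, the scheme follows the zero dynamics, and these can be made unstable as soon as the minimal polynomial has degree three. For flat features no such failure occurs in dimension two, which is the dimension of the non-normal benchmark in [2]. Diagonal scaling does not repair the instability in general. In coordinates of condition number $\kappa$, the worst-case step restriction is $h\lesssim\kappa^{-2}$ for the ridge scheme and $h\lesssim\kappa^{-1}$ for the flat scheme.

Three cases lie outside our results: stability for $m\le2$ far from the flat limit, the critical condition number of the pseudoinverse scheme, and truncated singular value decompositions.
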